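\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Corr}{\mathrm{Corr}_{\le D}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\step}[1]{\medskip\noindent\underline{\bf #1}}

\title{Phase Transition for General Stochastic Block Models\\ at $n^{1/3}$ Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many communities can a Stochastic Block Model (SBM) on $n$ nodes have before the Kesten--Stigum (KS) threshold stops being a barrier to efficient recovery? For the planted partition model, the work of Chin, Mossel, Sohn and Wein and of Carpentier, Giraud and Verzelen gives the answer $\sqrt n$.

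We show that this answer depends on the symmetry of that model. For general connectivity matrices, with equal expected community sizes and equal expected degrees, the answer is $n^{1/3}$:\\
1- With $K\le n^{1/3-\epsilon}$ communities, polynomials of degree $n^{\Omega(1)}$ fail below the KS threshold for every such matrix whose entries are at least a constant fraction of their mean; and\\
2- With $K=n^{1/3+\epsilon}$ communities, some such matrices allow polynomial-time recovery far below the KS threshold, at every density from large constant degree to linear degree.\\
We also locate the barrier that replaces KS. Let $K=n^\chi$, let $d$ be the average degree, and let $\theta$ be the second singular value of the transition matrix. For $1/3<\chi<2/3$, the critical exponent in sparse graphs is given by $\theta=d^{-3\chi/2}$. For $1/3<\chi<3/5$, the barrier in dense graphs is $d\theta^2=(n/K^3)^{1/4}$, up to logarithmic factors. In particular, two models with asymptotically the same spectrum can have polynomially different thresholds.
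\end{abstract}

\section{Introduction}

The Stochastic Block Model (SBM) of Holland, Laskey and Leinhardt~\cite{HLL} is the standard model for networks with hidden groups. Each of $n$ nodes receives one of $K$ labels, and two nodes are linked with a probability given by a $K\times K$ connectivity matrix $B$. In the \emph{planted partition model}, $B$ has one value on the diagonal and another off the diagonal.

The main task is to recover the labels from the graph. Let $d$ be the average degree and let $\theta$ be the second singular value of $B$, normalized to be stochastic. For fixed $K$, Decelle, Krzakala, Moore and Zdeborov\'a~\cite{DKMZ} predicted that efficient recovery is possible only above the Kesten--Stigum (KS) threshold
\begin{equation}\label{eq:KS}
d\theta^2=1 .
\end{equation}
This prediction is universal, in that it depends on $B$ only through $d$ and $\theta$. Algorithms that reach~\eqref{eq:KS} were given in~\cite{Mas,MNS,BLM,AS}. Evidence of hardness comes from low-degree polynomials~\cite{HS,SchW}, and Sohn and Wein~\cite{SW} proved their failure below~\eqref{eq:KS} for general matrices $B$ of fixed size.

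For $K=n^\chi$, attention has centered on the planted partition. Chin, Mossel, Sohn and Wein~\cite{CMSW} observed that the method of~\cite{SW} reaches $K\ll n^{1/8}$, and they extended the lower bound to $K\ll\sqrt n$ for the planted partition. For $K\gg\sqrt n$ they crossed~\eqref{eq:KS} in polynomial time and proposed the threshold
\begin{equation}\label{eq:CMSW}
\theta=d^{-\chi}.
\end{equation}
Carpentier, Giraud and Verzelen proved a low-degree lower bound at~\eqref{eq:CMSW}, up to logarithmic factors~\cite{CGV1}, and matched it by counting highly connected motifs~\cite{CGV2}. The scale $\sqrt n$ plays the same role for a single planted community~\cite{BCCFV,FS}. These results suggest that the KS prediction can be trusted up to $\sqrt n$ communities.

We show that its range of validity for general matrices ends at $n^{1/3}$. Our main contributions are:
\begin{enumerate}
\item A low-degree lower bound for general $B$, at every density. It gives the KS threshold, with its sharp constant, for $K\le n^{1/3-\epsilon}$. If the symmetries of $B$ act transitively on the labels, it gives~\eqref{eq:KS} up to $\sqrt n$ and~\eqref{eq:CMSW} beyond.
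\item A family of matrices with $K=n^{1/3+\epsilon}$ for which a polynomial-time algorithm recovers the communities when $d\theta^2$ is a negative power of $d$. Recovery is exact for polynomial degrees, and has arbitrarily small error for large constant degrees.
\end{enumerate}
In sparse graphs the two results match in exponent. For $1/3<\chi<2/3$, the barrier common to all these models is
\begin{equation}\label{eq:new}
\theta=d^{-3\chi/2}.
\end{equation}
They also match in dense graphs, at $d\theta^2=(n/K^3)^{1/4}$. As usual, a low-degree lower bound is evidence of computational hardness and not a proof of it.

The lower bound uses the dual-certificate method of~\cite{SW}, including its removal of uninformative graphs. Following~\cite{CGV1}, we weigh each motif by its frequency under the planted model. The exponent $1/3$ comes from a rooted form of the graph-sum inequality of Mingo and Speicher~\cite{MS}, and the funnel in our construction is a multi-level version of their extremal matrix. Our algorithms first find one community and then proceed along a chain, an idea familiar from spatial coupling~\cite{KRU}. External side information is known to help below~\eqref{eq:KS} when there are many communities~\cite{KMS}. Here, the short cycles of the graph supply this information.

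\paragraph{Organisation and notation.}
Section~\ref{sec:setting} defines the model and explains the exponent $1/3$. Section~\ref{sec:main} gives the construction and the results, which are proved in Sections~\ref{sec:lower}--\ref{sec:sparse}. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_\infty$ for the supremum norm of a vector and the largest absolute row sum of a matrix. The all-ones $K\times K$ matrix is $J$, the canonical basis is $(e_a)$, and $\Pi=I-J/K$. An event holds with high probability (w.h.p.) if its probability tends to one as $n\to\infty$.

\section{Setting and goal}\label{sec:setting}

\subsection{Stochastic block model and low-degree polynomials}

\paragraph{Stochastic Block Model.}
The labels $z_1,\dots,z_n$ are independent and uniform on $[K]$, and $\cC_a=\{i:z_i=a\}$. Given $z$, the entries $(Y^*_{ij})_{i<j}$ of the adjacency matrix are independent Bernoulli variables with means $B_{z_iz_j}$, where $B\in(0,1)^{K\times K}$ is symmetric. We always assume that $B$ is \emph{balanced}: all its rows have the same mean $q$. The degree of a node is then independent of its label. We set
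\[
Y_{ij}=Y^*_{ij}-q,\qquad d=nq,\qquad T=\frac{B}{Kq},\qquad S=T-\frac JK,\qquad \theta=\|S\|,
\]
\[
p=\max_{a,b}B_{ab},\qquad \eta=\min_{a,b}B_{ab}/q .
\]
Thus $T$ is stochastic, $S\1=0$, $T^j=J/K+S^j$ for $j\ge1$, and $p\le q+Kq\theta$. We call $B$ \emph{transitive} if the permutations of $[K]$ that preserve $B$ act transitively. The assortative planted partition, $S=\theta\Pi$, is transitive.

\paragraph{Low-degree correlation.}
We define
\[
\Corr=\sup_{x}\ \sup_{\deg f\le D}\ \frac{\E[xf(Y)]}{\sqrt{\E[x^2]\,\E[f(Y)^2]}},
\]
where $x$ ranges over all nonzero centered functions of $(z_1,z_2)$. This includes $\1\{z_1=z_2\}-1/K$, and also $\1\{z_1=a\}-1/K$ for each $a$. So $\Corr\to0$ excludes nontrivial estimation of even one community by degree-$D$ polynomials.

\subsection{Where the exponent $1/3$ comes from}

This subsection is heuristic. The motifs of~\cite{CGV2} satisfy a partition inequality, which implies that no single edge separates a part of the motif from its roots. For the planted partition nothing is lost, because a motif with such a \emph{bridge} has a centered count of mean zero. For a general matrix, bridges can amplify the signal.

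Let $s=d\theta^2<1$. The centered count of $\ell$-cycles through a node with label $a$, suitably normalized, has mean $h(a)=K(S^\ell)_{aa}$. Its variance is about $n/d^\ell$ when $K\theta^\ell\le1$. The squared signal-to-noise ratio is thus at most about $K^2s^\ell/n$, which is small for $K\le\sqrt n$.

Now join the cycle to the root by a path of length $t$, forming a \emph{lollipop}. The variance is divided by $d^t$ and the mean becomes $S^th$. In a transitive model, $h$ is constant and $S^th=0$. In general, $h$ may vary over all the labels, and $S^t$ may concentrate its Euclidean norm on one label. The mean is then multiplied by $\sqrt K\theta^t$, and the squared signal-to-noise ratio becomes
\[
K^3s^{t+\ell}/n .
\]
This can be large once $K\gg n^{1/3}$. Since $T$ is stochastic, the factor $\sqrt K\theta^t$ is attainable only while it is at most of order one. In dense graphs we can take $(t,\ell)=(1,3)$. In sparse graphs, the choice $\ell=2t$ with $K\theta^{2t}=1$ leads to the condition $d^{3t}\ge n$, which gives~\eqref{eq:new}.

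Our goal is to turn this gain into recovery of the whole partition, and to bound what any polynomial can gain.

\section{Main Results}\label{sec:main}

\subsection{A lower bound for general connectivity matrices}

\begin{theorem}\label{thm:lower}
Let $B$ be balanced and let $\kappa\in[1,2]$. Assume that $s_\kappa:=d\theta^\kappa/(1-p)\le1$. Then, for all $D\ge1$,
\begin{equation}\label{eq:lower}
\Corr^2\le\frac{32D^9}{\eta^3}\cdot\frac{s_\kappa K^\kappa+s_\kappa^4K^{3\kappa/2}}{n}.
\end{equation}
If $B$ is transitive, the term $s_\kappa^4K^{3\kappa/2}$ can be removed.
\end{theorem}

For $\kappa=2$ and $K=o(\sqrt n)$, the assumption implies $p=q+o(1)$. It is therefore the KS condition, with the usual correction $1-q$ for the Bernoulli variance. For transitive $B$ and $\chi\ge1/2$, the choice $\kappa=1/\chi$ gives~\eqref{eq:CMSW} up to a power of $D$.

\subsection{Construction of the funnel models}\label{sec:funnel}

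Let $t\ge1$ and $b\ge2$ be integers with $2b^t\le K$, and let $\pi>0$. Choose disjoint sets of labels $L_0=\{1\},L_1,\dots,L_t$ with $|L_j|=b^j$. The \emph{funnel} is the symmetric matrix $F$ given by
\[
F_{aa'}=F_{a'a}=\pi b^{-j}\quad\text{for }a\in L_{j-1},\ a'\in L_j,\ 1\le j\le t,
\]
with all other entries zero. We have $F=F_\downarrow+F_\downarrow^\top$, where $(F_\downarrow g)(a)$ is $\pi$ times the average of $g$ over $L_j$ if $a\in L_{j-1}$ with $1\le j\le t$, and is zero otherwise. Each block of $F_\downarrow$ has norm $\pi/\sqrt b$. Hence
\begin{equation}\label{eq:F}
\|F\|\le\frac{2\pi}{\sqrt b},\quad \|F_\downarrow\|_\infty=\pi,\quad \|F_\downarrow^\top\|_\infty=\frac\pi b,\quad \max_{a,a'}F_{aa'}=\frac\pi b,\quad \mathrm{rank}(F)\le t+1 .
\end{equation}
Let $G$ be a nonnegative symmetric tridiagonal matrix. Its diagonal will create extra short cycles in the communities of $L_t$, and the funnel will carry this information to community $1$. Its off-diagonal entries link each community to the next. The \emph{funnel model} is
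\[
A=F+G,\qquad S=\Pi A\Pi,\qquad B=q(J+KS).
\]
It is balanced. If $A_{a\cdot}$ are the row sums of $A$ and $\bar A$ is their average, then $T_{aa'}=A_{aa'}+(1-A_{a\cdot}-A_{a'\cdot}+\bar A)/K$. We will always have $\|A\|_\infty\le1/4$, so that
\begin{equation}\label{eq:entries}
A_{aa'}+\frac1{2K}\le T_{aa'}\le A_{aa'}+\frac2K,\qquad \eta\ge\frac12,\qquad\theta\le\|A\| .
\end{equation}

\subsection{Recovery below the Kesten--Stigum threshold}

The algorithms below know the parameters of the model and observe only the graph. The first result concerns polynomial degrees.

\begin{theorem}\label{thm:dense}
Fix an integer $t\ge1$ and let $\ell=\max(3,2t)$. Assume that $K\le n^{3/5}$, $q\le1/2$, and that $\vartheta>0$ satisfies
\begin{equation}\label{eq:cond}
K\vartheta^{2t}\le1,\qquad \log^7(n)\Big(\frac n{K^3}\Big)^{\frac1{t+\ell}}\le d\vartheta^2\le\min\Big(1,\frac n{4K^2}\Big).
\end{equation}
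For large $n$, there is a funnel model with $\eta\ge1/2$ and $\|S-\vartheta\Pi\|=o(\vartheta)$ in which an algorithm using $O(n^3)$ operations recovers all the labels w.h.p.
\end{theorem}

For $1/3<\chi<1/2$, the planted partition $S=\vartheta\Pi$ with $d\vartheta^2=o(1)$ is low-degree hard, by Theorem~\ref{thm:lower}. Under~\eqref{eq:cond}, a perturbation that multiplies each eigenvalue by $1+o(1)$ makes exact recovery easy. So the leading order of the spectrum does not determine the computational threshold in this range.

The second result includes bounded degrees.

\begin{theorem}\label{thm:sparse}
Fix $\chi\in(1/3,2/3)$, $\phi\in(1/2,3\chi/2)$ and $\varepsilon>0$. There is a constant $d_0$ such that the following holds when $K=n^{\chi+o(1)}$ and $d_0\le d\le n^{o(1)}$. For large $n$, there is a funnel model with $\eta\ge1/2$ and $\theta\le103\,d^{-\phi}$ in which a polynomial-time algorithm misclassifies at most $\varepsilon n$ nodes w.h.p.
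\end{theorem}

\begin{corollary}\label{cor}
Let $K=\lfloor n^\chi\rfloor$ and $d_0\le d=n^{\delta+o(1)}\le n/2$, where $\chi$ and $\delta$ are fixed and $d_0$ is a large constant depending on $\chi$, and on $\phi$ in (ii). Consider balanced models with $\eta\ge1/2$. Call a model \emph{easy} if a polynomial-time algorithm recovers w.h.p.\ $99\%$ of the labels when $\delta=0$, and all of them when $\delta>0$.
\begin{enumerate}
\item[(i)] If $\chi<1/3$, every model with $d\theta^2\le1-p$ has $\Corr\to0$ for some $D=n^{\Omega(1)}$. If $1/3<\chi<1/2$, some model with $d\theta^2\le d^{-(3\chi-1)/10}$ is easy.
\item[(ii)] Let $\delta=0$ and $1/3<\chi<2/3$. If $\phi>3\chi/2$, every model with $\theta\le d^{-\phi}$ has $\Corr\to0$ for some $D=n^{\Omega(1)}$. If $\phi<3\chi/2$, some such model is easy.
\item[(iii)] Let $d\ge(nK)^{1/4}\log^7n$ and $1/3<\chi<3/5$. Every model with $d\theta^2\le(n/K^3)^{1/4}\log^{-6}n$ has $\Corr\to0$ for $D=\lfloor\log^2n\rfloor$. Some model with $d\theta^2\sim(n/K^3)^{1/4}\log^7n$ is easy.
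\end{enumerate}
\end{corollary}

\begin{proof}
For the lower bounds in (i) and (iii), apply Theorem~\ref{thm:lower} with $\kappa=2$. In (iii), we have $K^2d\theta^2/n\le n^{-\Omega(1)}$ and hence $p\le1/2+o(1)$. In (ii), we have $p\le Kq=o(1)$, and we take $\kappa\in[1,2]$ with $1/\phi<\kappa<2/(3\chi)$.

For the upper bounds with $\delta=0$, apply Theorem~\ref{thm:sparse} with an exponent close enough to $3\chi/2$. For $\delta>0$, apply Theorem~\ref{thm:dense} with $d\vartheta^2$ equal to its lower bound in~\eqref{eq:cond}. In (iii), take $t=1$. In (i), take $t=\lceil1/\delta\rceil$, so that $K\vartheta^{2t}\le K/d^t\le1$ and $t+\ell\le8/\delta$.
\end{proof}

The transition at $n^{1/3}$ thus holds at every density. The exact barrier beyond it remains open for general polynomial degrees below $(nK)^{1/4}$, and outside the ranges of $\chi$ in (ii) and (iii). The funnel models are designed to be easy, and we make no claim about a typical matrix $B$.

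\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

\subsection{Notation and preliminaries}

Set $W_{ij}=KT_{z_iz_j}$ and $\Delta_{ij}=KS_{z_iz_j}=W_{ij}-1$. Given $z$, the variable $Y_{ij}$ has mean $q\Delta_{ij}$ and variance at least $q(1-p)W_{ij}$. For a set of edges $\gamma$, write $W^\gamma=\prod_{ij\in\gamma}W_{ij}$, and similarly for other arrays.

Consider a set of edges $\gamma$ and a set of \emph{roots} $R\subset[n]$. The endpoints of $\gamma$ outside $R$ are its \emph{free} nodes. We call $\gamma$ \emph{admissible} if every free node has degree at least two and is joined to $R$ by a path in $\gamma$. Let $v(\gamma)$ be the number of free nodes, and define
\[
c(\gamma)=|\gamma|-v(\gamma),\quad U_\gamma=\E[\Delta^\gamma\mid z_R],\quad M_\gamma=\E[W^\gamma\mid z_R],\quad \omega_\gamma=n^{v(\gamma)}\Big(\frac q{1-p}\Big)^{|\gamma|}.
\]
We use two decompositions of an admissible $\gamma$, with $c=c(\gamma)$.

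\paragraph{Pieces.}
Start from the node set $R$, with no edges. While an unused edge remains, some unused edge touches the current node set. Follow it, and continue through new nodes until a node is met that was seen before. This is possible because free nodes have degree at least two. If the final node was present before this walk, the walk is an \emph{ear}. Otherwise it is a \emph{lollipop}, made of a nonempty path and a cycle, and it has at least four edges. Each piece has one more edge than it has new nodes. So there are exactly $c$ pieces, and $c\ge1$ unless $\gamma$ is empty. If $r$ pieces are lollipops, then $|\gamma|\ge c+3r$.

\paragraph{Branches.}
Cut $\gamma$ at its roots and at its free nodes of degree at least three. This splits $\gamma$ into paths, possibly closed, which we call branches. If there are $f$ such free nodes, there are $c+f$ branches. Counting their ends gives $3f\le2(c+f)$. So there are at most $3c$ branches.

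\begin{lemma}\label{lem:sum}
If an admissible $\gamma$ has a decomposition into $c$ pieces with $r$ lollipops, then $|U_\gamma|\le(2K)^cK^{r/2}\theta^{|\gamma|}$.
\end{lemma}

\begin{lemma}\label{lem:motif}
Let $\varrho=4(s_\kappa K^\kappa+s_\kappa^4K^{3\kappa/2})/(\eta^3n)$, with the second term omitted if $B$ is transitive. For every admissible $\gamma$ and all labels of the roots,
$\omega_\gamma U_\gamma^2\le\varrho^{c(\gamma)}M_\gamma$.
\end{lemma}

We first deduce the theorem from Lemma~\ref{lem:motif}.

\subsection{From one motif to all polynomials}

Fix $x$ with $\E x=0$ and $\E x^2=1$. Call an edge set \emph{good} if it is admissible for $R=\{1,2\}$ and has at most $D$ edges. Write $m_\alpha=\E[W^\alpha]>0$.

\step{Step 1: a dual certificate.}
Define numbers $w_\beta$, for good $\beta$, by the triangular system
\begin{equation}\label{eq:dual}
\E[x\Delta^\beta]=\sum_{\alpha\subseteq\beta,\ \alpha\text{ good}}w_\alpha\,\E[W^\alpha\Delta^{\beta\setminus\alpha}].
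\end{equation}
In particular $w_\emptyset=0$. Then~\eqref{eq:dual} holds for every $\beta$ with $|\beta|\le D$. Indeed, suppose that a node outside $\{1,2\}$ has degree one in $\beta$. No good $\alpha\subseteq\beta$ contains its edge, so averaging over its label makes both sides zero. If there is no such node, then $\beta=\beta_0\cup\beta_1$, where $\beta_0$ is good and $\beta_1$ is the union of the components that avoid $\{1,2\}$. The equation for $\beta$ is then the equation for $\beta_0$ multiplied by $\E[\Delta^{\beta_1}]$.

Since each $Y_{ij}$ takes two values, a polynomial of degree at most $D$ can be written as $f=\sum_{|\beta|\le D}f_\beta Y^\beta$. Expanding around the conditional mean gives
\[
f=\sum_\alpha g_\alpha(z)\,(Y-q\Delta)^\alpha,\qquad g_\alpha=\sum_{\beta\supseteq\alpha}f_\beta(q\Delta)^{\beta\setminus\alpha}.
\]
Conditional orthogonality and~\eqref{eq:dual} respectively give
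\[
\E[f^2]\ge\sum_\alpha\big(q(1-p)\big)^{|\alpha|}\E[W^\alpha g_\alpha^2],\qquad
\E[xf]=\sum_{\alpha\text{ good}}w_\alpha q^{|\alpha|}\E[W^\alpha g_\alpha].
\]
Set $u_\alpha=|w_\alpha|\sqrt{m_\alpha\omega_\alpha}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cost}
\frac{\E[xf]^2}{\E[f^2]}\le\sum_{\alpha\text{ good}}w_\alpha^2m_\alpha\Big(\frac q{1-p}\Big)^{|\alpha|}=\sum_{\alpha\text{ good}}u_\alpha^2\,n^{-v(\alpha)}.
\end{equation}

\step{Step 2: size of the coefficients.}
Let $\alpha\subsetneq\beta$ be good. Root $\gamma=\beta\setminus\alpha$ at $1$, $2$ and all the nodes of $\alpha$. Then $\gamma$ is admissible, $c(\gamma)=c(\beta)-c(\alpha)\ge1$, and $\omega_\beta=\omega_\alpha\omega_\gamma$. Since $\E[W^\alpha M_\gamma]=m_\beta$, Lemma~\ref{lem:motif} gives
\[
\E[W^\alpha\Delta^\gamma]^2\le m_\alpha\E[W^\alpha U_\gamma^2]\le m_\alpha m_\beta\,\varrho^{c(\gamma)}/\omega_\gamma .
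\]
Likewise $\E[x\Delta^\beta]^2\le\E[U_\beta^2]\le m_\beta\varrho^{c(\beta)}/\omega_\beta$. Solving~\eqref{eq:dual} for $w_\beta$, we obtain
\[
u_\beta\le\varrho^{c(\beta)/2}+\sum_{\emptyset\ne\alpha\subsetneq\beta,\ \alpha\text{ good}}u_\alpha\,\varrho^{(c(\beta)-c(\alpha))/2}.
\]
Let $c=c(\beta)$. By induction, $u_\beta\varrho^{-c/2}$ is at most the number of chains $\emptyset\subsetneq\alpha_1\subsetneq\dots\subsetneq\alpha_j=\beta$ of good sets. In such a chain $j\le c$, and each $\alpha_i$ is a union of branches of $\beta$. The chain is determined by the index at which each branch enters. There are thus at most $c^{3c}$ chains, and $u_\beta^2\le(D^6\varrho)^c$.

\step{Step 3: summation.}
A nonempty good set has at most $D+1$ nodes, including the roots. Up to renaming the free nodes, it is specified by the first node, the length and the last node of each of its $c$ pieces. This gives at most $(4D^3)^c$ shapes, and a shape with $v$ free nodes has at most $n^v$ copies. So~\eqref{eq:cost} is at most $\sum_{c\ge1}(4D^9\varrho)^c$. If $4D^9\varrho\le1/2$, this is at most $8D^9\varrho$. Otherwise $\Corr^2\le1\le8D^9\varrho$. This proves Theorem~\ref{thm:lower}.\qed

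\subsection{Proofs of the lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
This is a rooted variant of~\cite[Theorem 6]{MS}. We give a direct proof using Grothendieck's inequality with constant $2$~\cite{Kri}. It states that if $|\sum_{a,b}\Gamma_{ab}\varphi(a)\psi(b)|\le1$ for all $[-1,1]$-valued $\varphi,\psi$, then $|\sum_{a,b}\Gamma_{ab}\langle x_a,y_b\rangle|\le2$ for all vectors $x_a,y_b$ of norm at most one.

Fix the labels of the roots. We show by induction on $c$ that, for all weights $\varphi_i:[K]\to[-1,1]$,
\begin{equation}\label{eq:sum}
\Big|\sum_{(z_i)_{i\text{ free}}}\ \prod_{i\text{ free}}\varphi_i(z_i)\prod_{ij\in\gamma}S_{z_iz_j}\Big|\le2^cK^{r/2}\theta^{|\gamma|}.
\end{equation}
The lemma follows, since $U_\gamma$ is $K^c$ times this sum with all weights equal to one. The case $c=0$ is trivial. For $c\ge1$, sum first over the new nodes of the last piece.

If it is an ear of length $l$ from $i$ to $j$, the result is $Q_{z_iz_j}$, where $Q$ is a product of $l$ copies of $S$ and of diagonal contractions. So $\|Q\|\le\theta^l$. If $i=j$, or if $i$ or $j$ is a root, then $\theta^{-l}Q_{z_iz_j}$ is a constant in $[-1,1]$ or can be absorbed into one weight. Otherwise, let $\Gamma_{ab}$ be the remaining sum restricted to $z_i=a$ and $z_j=b$. The induction hypothesis bounds $\sum\Gamma_{ab}\varphi(a)\psi(b)$. Since $Q_{ab}=\langle e_a,Qe_b\rangle$, Grothendieck's inequality shows that the ear costs a factor at most $2\theta^l$.

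If it is a lollipop attached at $i$, with a path of length $l$ and a cycle of length $l'$, the result is $(Qh)(z_i)$, where $\|Q\|\le\theta^l$ and $h$ is the diagonal of a matrix of norm at most $\theta^{l'}$. Hence $\|Qh\|_\infty\le\theta^l\|h\|\le\sqrt K\theta^{l+l'}$. After division by this bound, the result is again a constant in $[-1,1]$ or a weight. This proves~\eqref{eq:sum}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:motif}]
In $M_\gamma$, bound the last edge of each piece from below by $\eta$. The remaining edges form a forest with one root in each tree, and their product has conditional mean one. So $M_\gamma\ge\eta^c$.

Next, average over the interior nodes of the branches. A branch of length $l$ with end labels $a,b$ contributes $y=K(T^l)_{ab}\ge\eta$ to $M_\gamma$, and $y-1$ to $U_\gamma$. Since $|y-1|\le y/\eta$, we get $|U_\gamma|\le\eta^{-3c}M_\gamma$. As $\kappa\in[1,2]$, the two bounds give
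\[
U_\gamma^2/M_\gamma\le|U_\gamma|^\kappa\,\eta^{-3c(2-\kappa)}M_\gamma^{1-\kappa}\le\eta^{-3c}|U_\gamma|^\kappa .
\]
Now $\omega_\gamma=n^{-c}(d/(1-p))^{|\gamma|}$, $s_\kappa\le1$ and $|\gamma|\ge c+3r$. By Lemma~\ref{lem:sum},
\[
\frac{\omega_\gamma U_\gamma^2}{M_\gamma}\le\Big(\frac4{\eta^3n}\Big)^c\big(s_\kappa K^\kappa\big)^{c-r}\big(s_\kappa^4K^{3\kappa/2}\big)^r,
\]
which proves the general statement.

Assume now that $B$ is transitive. Suppose that deleting an edge $ij$ separates $j$ from $R$. Averaging over the other nodes in the component of $j$ gives a function of $z_j$ that is invariant under the symmetries of $B$, hence constant. Since $S\1=0$, we get $U_\gamma=0$. If there is no such edge, every piece can be chosen to be an ear: after its first edge, follow a path to $R$ that avoids this edge, and stop on reaching the current node set. Then $r=0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:dense}}\label{sec:dense}

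In this section, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $t$. Set $\Lambda=\log n$ and $s=d\vartheta^2$. Condition~\eqref{eq:cond} implies $K\ge n^{1/3}$ and
\begin{equation}\label{eq:conseq}
K^3s^{t+\ell}\ge n\Lambda^{7(t+\ell)},\qquad sK^{1/t}\ge\Lambda^{21},\qquad (d\vartheta)^{2t}\ge n^{1/15}.
\end{equation}
The second bound follows from the first, because $K^2s^\ell\le n$ and $\ell\ge2t$. For the third, we use $(d\vartheta)^{2t}=s^{2t}\vartheta^{-2t}\ge K(n/K^3)^{2/3}$.

\subsection{The model and the lollipop count}

Take the funnel model with
\[
b=\lfloor(K/2)^{1/t}\rfloor,\quad \zeta=\vartheta/\Lambda^2,\quad \pi=\zeta\sqrt b,\quad G_{aa}=\vartheta\big(1+\Lambda^{-1}\1\{a\in L_t\}\big),\quad G_{a,a+1}=\zeta .
\]
Then $b^t\sim K/2$, $\pi\le\Lambda^{-2}$, $\vartheta=o(\pi)$ and $\|F\|\le2\zeta$. It follows that $\|S-\vartheta\Pi\|=O(\vartheta/\Lambda)$, and that $\|A\|_\infty$ and $\|S\|_\infty$ are $O(\pi)$. In particular~\eqref{eq:entries} holds. Also $Kq\vartheta=(qK^2s/n)^{1/2}\le8^{-1/2}$, so $p<1$.

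Let $N=\lfloor n/\Lambda^2\rfloor$ and $d'=Nq$. Fix a node $i$, set $I_0=\{i\}$, and take disjoint \emph{layers} $I_1,\dots,I_{t+\ell-1}$ of $N$ nodes each, not containing $i$. Put $I_{t+\ell}=I_t$. For $1\le j\le t+\ell$, let $Y_j$ be the submatrix of $Y/d'$ indexed by $I_{j-1}\times I_j$. The cycle counts and the lollipop count are
\[
\xi_u=N\,(Y_{t+1}\cdots Y_{t+\ell})_{uu}\quad(u\in I_t),\qquad R_i=Y_1\cdots Y_t\,\xi .
\]
We will use $O(\Lambda)$ fixed layers in total. W.h.p., each contains $(1+O(\Lambda^{-2}))N/K$ nodes of every community, and $|\cC_a|\sim n/K$ uniformly in $a$. For the rest of the section we condition on such labels. Since $\ell\ge3$, the entries of all the matrices $Y_j$ are then independent.

Set $H=K\vartheta^\ell\le1$ and $\mu=\ell H\pi^t/(2\Lambda)$.

\begin{lemma}\label{lem:lollipop}
Uniformly in $i$, we have $\E R_i=\mu\,(\1\{z_i=1\}+o(1))$ and $\mathrm{var}(R_i)=o(\mu^2)$.
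\end{lemma}

We first show how the theorem follows.

\step{Step 1: the first community.}
Split $[n]$ into two halves. In each half, fix $\lceil\Lambda\rceil$ disjoint systems of layers. For each node $i$, the systems in the other half give independent versions of $R_i$. Let $X_1$ be the set of nodes for which their median exceeds $\mu/2$. By Chebyshev's inequality, each version is on the wrong side of $\mu/2$ with probability $o(1)$. The median therefore errs with probability $n^{-\omega(1)}$, and $X_1=\cC_1$ w.h.p. The vector $Y_2\cdots Y_t\xi$ is computed once per system, so this takes $O(n^3)$ operations.

\step{Step 2: the other communities.}
For $a=1,\dots,K-1$, define
\[
X_{a+1}=\Big\{u\notin X_1\cup\dots\cup X_a:\ \sum_{v\in X_a}Y_{uv}\ge d\zeta/2\Big\}.
\]
For $a'>a$, we have $S_{a'a}=G_{a'a}+O(\pi/b)=\zeta(\1\{a'=a+1\}+o(1))$. So for $z_u>a$, the sum $\sum_{v\in\cC_a}Y_{uv}$ has mean $d\zeta(\1\{z_u=a+1\}+o(1))$ and variance $O(d/K+d\zeta)$. By Bernstein's inequality and~\eqref{eq:conseq}, it is on the wrong side of $d\zeta/2$ with probability at most
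\[
\exp\big(-\Omega(\min(dK\zeta^2,d\zeta))\big)=n^{-\omega(1)}.
\]
W.h.p.\ this happens for no pair $(u,a)$. By induction, $X_a=\cC_a$ for all $a$.\qed

\subsection{Proof of Lemma~\ref{lem:lollipop}}

The matrix $\bar Y_j=\E Y_j$ has entries $(K/N)S_{z_uz_v}$. The variances of the entries of $Y_j$ are at most the entries of the matrix $V_j$ given by
\[
V_j(u,v)=\frac{KT_{z_uz_v}}{Nd'}\ge\frac1{2Nd'} .
\]
A product of $l$ consecutive matrices $\bar Y_j$ has entries $(K/N)(S\Omega_1S\cdots\Omega_{l-1}S)_{z_uz_v}$. Here the diagonal matrices $\Omega_j=I+O(\Lambda^{-2})$ record the community sizes in the intermediate layers. Such a product has operator norm $O(\vartheta^l)$ and squared column norms $O(K\vartheta^{2l}/N)$. Its squared entries are at most a constant times
\begin{equation}\label{eq:run}
\frac{K^2}{N^2}\,\vartheta^{2l}\le\frac1{Nd'^{\,l}},
\end{equation}
where we used $K^2q\vartheta^2\le1$ and $d'\vartheta^2\le1$.

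\paragraph{Mean.}
We have $\|Se_a-G_{aa}e_a\|\le4\zeta+2\|A\|/\sqrt K=O(\zeta)$, and hence $(S^\ell)_{aa}=G_{aa}^\ell+O(\zeta\vartheta^{\ell-1})$. So $\E\xi_u=h(z_u)$, where, in supremum norm,
\[
h=H\big(\1+\ell\Lambda^{-1}\1_{L_t}+O(\Lambda^{-2})\big).
\]
Using $\|S\|_\infty=O(\pi)$ and $S\1=0$, we get
\[
\E R_i=\ell H\Lambda^{-1}(S^t\1_{L_t})(z_i)+O(H\pi^t\Lambda^{-2}).
\]
Let $g$ have mean zero, so that $Sg=\Pi Ag$. We have $\|A-F_\downarrow\|_\infty=o(\pi)$. Moreover $F_\downarrow g$ is supported on $o(K)$ labels, so its mean is $o(\pi)\|g\|_\infty$. Therefore $\|Sg-F_\downarrow g\|_\infty=o(\pi)\|g\|_\infty$. Since $Sg$ again has mean zero, we can iterate from $g=\Pi\1_{L_t}$ and obtain, in supremum norm,
\[
S^t\1_{L_t}=F_\downarrow^t\Pi\1_{L_t}+o(\pi^t)=\pi^t(1-b^t/K)e_1+o(\pi^t).
\]
As $b^t/K\to1/2$, the formula for the mean follows.

\paragraph{Covariance of the cycle counts.}
We claim that $\|\mathrm{Cov}(\xi)\|\lesssim N/d'^{\,\ell}$. Let $w$ be a unit vector indexed by $I_t$. In
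\[
\langle w,\xi\rangle=N\,\tr\big(\diag(w)Y_{t+1}\cdots Y_{t+\ell}\big),
\]
write each $Y_j$ as $\bar Y_j$ plus a centered noise matrix. It suffices to bound the variance of each of the $2^\ell-1$ terms with at least one noise factor. In such a term, call a layer \emph{touched} if it indexes the rows or the columns of a noise factor. Distinct choices of nodes in the touched layers give uncorrelated products of noise entries. The variance is the sum, over these choices, of the product of the noise variances times the squared coefficient. Each maximal run of mean factors around the cycle contributes one matrix entry to this coefficient.

Consider a run that does not have $I_t$ in its interior. By~\eqref{eq:run} and the lower bound on $V_j$, its squared entries are at most a constant times the entries of the product of the corresponding matrices $V_j$.

If $I_t$ is touched, this applies to every run. The variance is then at most a constant times
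\[
N^2\sum_uw_u^2(V_{t+1}\cdots V_{t+\ell})_{uu}\lesssim\frac N{d'^{\,\ell}}\max_aK(T^\ell)_{aa}\le\frac N{d'^{\,\ell}}(1+K\theta^\ell)\lesssim\frac N{d'^{\,\ell}} .
\]

Otherwise, $I_t$ is interior to a run of some length $l<\ell$. That run contributes a matrix $P\diag(w)P'$, where $P$ and $P'$ are products of mean factors. Its squared Frobenius norm is at most $\|P'\|^2\max_u\|Pe_u\|^2\lesssim K\vartheta^{2l}/N$. Once its two end nodes are fixed, the rest of the cycle contributes at most a constant times an entry of a product of $\ell-l$ matrices $V_j$. This entry is $O(K/(Nd'^{\,\ell-l}))$. So the variance is $O(K^2\vartheta^{2l}/d'^{\,\ell-l})$, which is $O(N/d'^{\,\ell})$ by~\eqref{eq:run}. The claim follows.

\paragraph{Variance.}
Set $Z_t=\xi$ and $Z_{j-1}=Y_jZ_j$, so that $Z_0=R_i$. Since $Y_j$ is independent of $Z_j$,
\[
\mathrm{Cov}(Z_{j-1})=\bar Y_j\mathrm{Cov}(Z_j)\bar Y_j^\top+\diag\Big(\sum_v\mathrm{var}(Y_j(u,v))\,\E[Z_j(v)^2]\Big)_u .
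\]
We have $\|\bar Y_j\|^2\lesssim\vartheta^2\le1/d'$, $\|V_j\|_\infty\lesssim1/d'$ and $\|\E Z_j\|_\infty\lesssim H\pi^{t-j}$. Hence
\[
\|\mathrm{Cov}(Z_{j-1})\|\lesssim\frac{\|\mathrm{Cov}(Z_j)\|+H^2\pi^{2(t-j)}}{d'},\qquad
\mathrm{var}(R_i)\lesssim\frac N{d'^{\,t+\ell}}+H^2\pi^{2t}\sum_{j=1}^t(d'\pi^2)^{-j}.
\]
Finally, $d'\pi^2\asymp sK^{1/t}/\Lambda^6\to\infty$ and $d'^{\,\ell}H^2\asymp K^2s^\ell/\Lambda^{2\ell}$. By~\eqref{eq:conseq},
\[
\frac{\mathrm{var}(R_i)}{\mu^2}\lesssim\frac{n\Lambda^{6t+2\ell}}{K^3s^{t+\ell}}+\frac{\Lambda^8}{sK^{1/t}}=o(1).
\]
This proves Lemma~\ref{lem:lollipop}.\qed

\section{Proof of Theorem~\ref{thm:sparse}}\label{sec:sparse}

\subsection{The model and the algorithm}

Let $\rho=\min(\varepsilon/24,10^{-5})$ and $\tau=(\chi-2\phi/3)/3>0$. Set
\[
k=\frac nK,\quad \vartheta=d^{-\phi},\quad \sigma=d\vartheta,\quad b=\lceil\vartheta^{-2}\rceil,\quad t=\Big\lfloor\frac{(1-\tau)\log n}{3\log d}\Big\rfloor,\quad \ell=2t+1 .
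\]
We take $d_0$ large in terms of $\chi,\phi,\rho$, and then $n$ large. Since $1/2<\phi<1$, we have $d\le b\le d^2$, and $\sigma/\log d$ is as large as we wish. Also $k\ge n^{1/3}$, $t\to\infty$ and $d^{3t}=n^{1-\tau+o(1)}$. For any constant $C$ independent of $d$, a large enough $d_0$ ensures
\begin{equation}\label{eq:Ct}
C^t\le n^{\tau/4}.
\end{equation}
In particular $b^t\le n^{2\phi/3+\tau/4}\le K/2$.

Take the funnel model with $\pi=1/10$ and
\[
G_{aa}=\begin{cases}100\vartheta&a=1,\\ \vartheta&a\in L_t,\\ 0&\text{otherwise},\end{cases}\qquad
G_{a,a+1}=\begin{cases}2\vartheta&a\text{ odd},\\ 3\vartheta&a\text{ even}.\end{cases}
\]
By~\eqref{eq:F}, $\|A\|\le103\vartheta$ and $\|A\|_\infty\le1/4$. So~\eqref{eq:entries} holds, and the entries of $B=(d/k)T$ are at most $101\sigma/k=o(1)$.

For node sets $X,X'$, let $e(X,X')=\sum_{u\in X,v\in X'}Y^*_{uv}$. Let $\bar e(X,X')$ be the same sum with $B_{z_uz_v}\1\{u\ne v\}$ in place of $Y^*_{uv}$. The algorithm has three stages.
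\begin{enumerate}
\item Compute the set $\cU$ of nodes within distance $t$ of a cycle of length $\ell$.
\item Repeatedly delete from $\cU$ a node with fewer than $25\sigma$ neighbors in the remaining set. Call the result $X_1$.
\item For $a<K$, set $X_{a+1}=\{u:|e(\{u\},X_a)-dG_{a,a+1}|<\sigma/2\}$. Label each node by the smallest $a$ such that it lies in $X_a$, and arbitrarily if there is none.
\end{enumerate}
Stage 1 is done by listing all paths of length less than $\ell$. Their expected number is at most $2nd^\ell\le n^2$. We abort if there are more than $n^3$, which has probability $o(1)$. The running time is then polynomial.

\begin{lemma}\label{lem:U}
W.h.p., $|\cU|\le n/d$ and $|\cU\cap\cC_1|\ge(1-\rho)|\cC_1|$.
\end{lemma}

\begin{lemma}\label{lem:disc}
W.h.p., all sets $X,X'$ of size at most $n/d$ satisfy
\[
|e(X,X')-\bar e(X,X')|\le\rho\sigma(|X|+|X'|).
\]
\end{lemma}

We now deduce the theorem. Assume that both conclusions hold and that $|\cC_a|\sim k$ uniformly in $a$, which is also true w.h.p. Write $\cL_j=\bigcup_{a\in L_j}\cC_a$.

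\step{Step 1: $X_1$ is close to $\cC_1$.}
Let $Z=X_1\setminus\cC_1$, so that $e(Z,X_1)\ge25\sigma|Z|$. We bound $\bar e(Z,X_1)$ using $B_{aa'}\le(d/k)(G_{aa'}+F_{aa'})+2d/n$. All rows of $G$ except the first have sum at most $6\vartheta$, so $G$ contributes at most $7\sigma|Z|$. The constant term contributes at most $2|Z|$. For the funnel, the total weight between a node of $\cL_j$ and the set $\cL_{j-1}$ is $(1+o(1))d\pi/b\le1/2$, so $F$ contributes at most $|X_1|$. By Lemma~\ref{lem:disc},
\[
25\sigma|Z|\le8\sigma|Z|+|X_1|+2\rho\sigma|X_1| .
\]
Hence $|Z|\le\rho|X_1|/5$. Since $|X_1|\le|\cC_1|+|Z|$, this gives $|Z|\le\rho k$.

Next, run the deletion process on $\cU\cap\cC_1$ alone. Its result is contained in $X_1$. Suppose that it deletes $\lceil\rho k\rceil$ nodes. Let $Z'$ be these nodes, and let $X$ be the set remaining at that time. Then $|X|\ge k/2$, so $\bar e(Z',X)\ge50\sigma|Z'|$, whereas $e(Z',X)\le25\sigma|Z'|$. As $|Z'|+|X|\le2k$, this contradicts Lemma~\ref{lem:disc}. Together with Lemma~\ref{lem:U}, we obtain $|X_1\triangle\cC_1|\le4\rho k$.

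\step{Step 2: the errors do not accumulate.}
Assume that $|X_a\triangle\cC_a|\le24\rho k$. By~\eqref{eq:F} and~\eqref{eq:entries}, every node $u$ satisfies
\[
|\bar e(\{u\},X_a)-dG_{z_u,a}|\le24\rho\cdot101\sigma+2+o(\sigma)\le\sigma/4 .
\]
The entry $G_{a+1,a}$ differs by at least $\vartheta$ from every other entry in its column. So each $u\in X_{a+1}\triangle\cC_{a+1}$ has $|e(\{u\},X_a)-dG_{z_u,a}|\ge\sigma/2$, and hence
\[
|e(\{u\},X_a)-\bar e(\{u\},X_a)|\ge\sigma/4 .
\]
Let $Z$ be any set of at most $k$ such nodes whose deviations have the same sign. Lemma~\ref{lem:disc} gives $\sigma|Z|/4\le3\rho\sigma k$. There are thus at most $12\rho k$ such nodes of each sign, and $|X_{a+1}\triangle\cC_{a+1}|\le24\rho k$.

By induction this bound holds for all $a$. The number of misclassified nodes is at most $\sum_a|X_a\triangle\cC_a|\le24\rho n\le\varepsilon n$.\qed

\subsection{Proofs of the lemmas}

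\begin{proof}[Proof of Lemma~\ref{lem:U}]
We first bound $|\cU|$, and then follow the short cycles of $\cL_t$ through the funnel.

\step{Step 1: $\cU$ is small.}
Let $G_0$ be the off-diagonal part of $G$. It is a weighted path and $\ell$ is odd, so $\tr(G_0^\ell)=0$. The matrix $S-G_0$ has rank at most $b^t+t+4\le2b^t$. Writing $S^\ell-G_0^\ell=\sum_{j<\ell}S^j(S-G_0)G_0^{\ell-1-j}$ and using $b\vartheta^2\le2$, we get
\[
\tr(T^\ell)=1+\tr(S^\ell)\le1+4\ell b^t(103\vartheta)^\ell\le C^t
\]
for a numerical constant $C$. Each node of $\cU$ starts a path of some length $j\le t$ that meets an $\ell$-cycle only at its end. The expected number of these configurations is at most $d^{j+\ell}\tr(T^\ell)$. By~\eqref{eq:Ct}, $\E|\cU|\le2d^{3t+1}C^t\le n^{1-\tau/2}$. Markov's inequality gives the first claim.

\step{Step 2: short cycles in $\cL_t$.}
From now on, condition on labels with $|\cC_a|\sim k$ for all $a$. Let $a\in L_t$, $v\in\cC_a$ and $w=\lfloor\sigma/10\rfloor$. We claim that $v$ lies on an $\ell$-cycle inside $\cC_a$ with probability at least $w^\ell/k$. By monotonicity, we may take the edge probability in $\cC_a$ to be $\sigma/k$. Note that $\sigma^\ell\le n^{2(1-\phi)/3+o(1)}=o(k)$.

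Split $\cC_a\setminus\{v\}$ into two halves, and let generation $0$ be $\{v\}$. For $j=1,\dots,\ell-1$, let generation $j$ consist of $w^j$ unused nodes adjacent to generation $j-1$. We take them in the first half if $j<\ell-1$, and in the second half if $j=\ell-1$. Each step examines new pairs only. At step $j$, the number of candidates is binomial, with at least $k/3$ trials and success probability at least $0.9w^{j-1}\sigma/k$. Its mean is at least $3w^j$, so the step fails with probability at most $e^{-2w^j/3}$. All steps therefore succeed with probability at least $1/2$. The pairs between $v$ and the last generation have not been examined. One of them is an edge with probability at least $0.9w^{\ell-1}\sigma/k\ge2w^\ell/k$. This proves the claim.

Let $C_\rho=11\log(2/\rho)/(1-\rho)$. We have $d^t\sigma^{2t}/k\ge n^{2\tau-o(1)}$, so~\eqref{eq:Ct} gives $w^\ell/k\ge2(C_\rho/d)^t$. Let $\cU_t$ be the set of nodes of $\cL_t$ that lie on an $\ell$-cycle inside their own community. Its size is a sum of independent variables bounded by $2k$, and
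\[
\E|\cU_t|\ge2(C_\rho/d)^t|\cL_t|\ge C_\rho^{\,t}k .
\]
Since $t\to\infty$, Chebyshev's inequality gives $|\cU_t|\ge(C_\rho/d)^t|\cL_t|$ w.h.p.

\step{Step 3: through the funnel.}
For $j=t,\dots,1$, let $\cU_{j-1}$ be the set of nodes of $\cL_{j-1}$ with a neighbor in $\cU_j$. Set $y_j=(1-\rho)(C_\rho/d)^j$, and suppose that $|\cU_j|\ge y_j|\cL_j|$. The edges between $\cL_{j-1}$ and $\cL_j$ are independent of $\cU_j$, and each has probability at least $d/(10kb^j)$. So the nodes of $\cL_{j-1}$ join $\cU_{j-1}$ independently, each with probability at least
\[
1-e^{-dy_j/11}=1-e^{-C_\rho y_{j-1}/11}\ge(1+\rho/2)y_{j-1}.
\]
The last inequality holds by concavity, since it holds when $y_{j-1}$ is replaced by $0$ or by $1-\rho$. As $b\ge d$, we have $y_{j-1}|\cL_{j-1}|\ge k/2$. By Chernoff's bound, $|\cU_{j-1}|\ge y_{j-1}|\cL_{j-1}|$ except with probability $e^{-\Omega(k)}$. A union bound over $j$ gives $|\cU_0|\ge(1-\rho)|\cC_1|$ w.h.p. Since $\cU_0\subset\cU\cap\cC_1$, the lemma follows.
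\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:disc}]
This is a discrepancy bound in the style of~\cite{FO}, applied block by block. Condition on labels with $|\cC_a|\sim k$ for all $a$. Partition the ordered pairs of distinct nodes into blocks, each contained in a rectangle $P\times Q$ and given a scale $m$:
\begin{itemize}
\item the pairs in $\cC_a\times\cC_{a'}$, for $|a-a'|\le1$, with $m=k$;
\item the remaining pairs in $\cL_j\times\cL_{j'}$, for $|j-j'|=1$, with $m=b^{\min(j,j')}k$;
\item all the remaining pairs in $[n]\times[n]$, with $m=n/d$.
\end{itemize}
In each block, $m\ge n^{1/3}$ and $|P|+|Q|\le3d^2m$. By~\eqref{eq:entries}, its edge probabilities are at most $101\sigma/m$. Each node belongs to at most six of the sets $P$ and six of the sets $Q$. It is therefore enough to bound the deviation in each block by $\rho\sigma x/6$, where $x=|X\cap P|+|X'\cap Q|$.

Fix a block and the two intersections, with $x\ge1$. The smaller intersection has size at most $\min(x,2m)$. The edge count is a sum of independent $[0,2]$-valued variables, with mean at most $\nu=101\sigma x\min(x,2m)/m$. By Bennett's inequality, it deviates from its mean by more than $y$ with probability at most $2\exp(-\frac y4\log(1+y/\nu))$. For $y=\rho\sigma x/6$, we have $y/\nu\ge\rho(1+m/x)/1818$. By concavity of the logarithm, the probability is at most
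\[
2(2+m/x)^{-c\sigma x},
\]
where $c>0$ depends only on $\rho$.

The number of choices of the two intersections is at most $(9d^2m/x)^x$. Since $\sigma/\log d$ is large, this is at most $(2+m/x)^{c\sigma x/2}$. The function $x\mapsto(2+m/x)^x$ is increasing, so each value of $x$ contributes a failure probability at most $2m^{-c\sigma/2}\le n^{-3}$. There are $O(n)$ blocks and at most $2n$ values of $x$, which completes the proof.
\end{proof}

\end{document}
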